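# Which Minimizer Does STL-SGD Find? The Communication Period as an Inverse Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise Local SGD (STL-SGD) lengthens the communication period as the learning rate decays. Its Non-IID analysis depends on the variance $\zeta$ of the clients' gradients at the optimum. A non-convex objective, however, can have a whole manifold of optima along which $\zeta$ varies. We ask which of them the algorithm selects, and prove that it seeks those on which the clients disagree most. Under nondegeneracy assumptions, almost every run of STL-SGD that approaches a compact manifold of minimizers converges to a local maximizer of $\zeta$ on it. For isotropic noise and no proximal term, we determine the role of the period exactly. With $N$ clients, noise covariance $\sigma^2I$ and a fixed period $k$, the iterates converge in law to a Gibbs measure for $-\zeta$ with inverse temperature $N(k-1)/(2\sigma^2)$. A growing period therefore performs simulated annealing, and we find the sharp growth constant below which it selects the global maximizers of $\zeta$.

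## 1 Introduction

Suppose that $N$ clients jointly minimize

$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x,\xi),\qquad x\in\mathbb R^d.$$

In Local SGD they average their models once every $k$ steps. Shen et al. (2021) introduced STL-SGD, which lowers the learning rate $\eta$ in stages and, for Non-IID data, raises $k$ in proportion to $\eta^{-1/2}$. Their constant of proportionality depends on $\zeta_f^*=\zeta(x^*)$, where

$$\zeta(x):=\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

For smooth convex clients, $\zeta$ has the same value at every minimizer. For non-convex clients it need not. Which value does the algorithm end up facing, and how does the growth of the period affect it?

Bounds on the loss or its gradient cannot answer this, since they treat all minimizers alike. Existing diffusion approximations of Local SGD near a manifold of minimizers concern IID data, where $\zeta\equiv0$. They also cover only bounded intervals of the *slow time* $\sum_t\eta_t^2$, whereas the final selection takes unbounded slow time.

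**Main Contributions.**

- We approximate Non-IID Local SGD by a diffusion on the manifold of minimizers, with an error that is uniform over the entire future of the run (Theorem 1).
- For a fixed period, we identify the limit law. The learning rate does not appear in it (Theorem 2).
- For a period that grows like $\theta\log\sum_t\eta_t^2$, we find a sharp threshold $\theta^*$. Below it, the iterates concentrate on the most heterogeneous minimizers. Above it, they can be trapped elsewhere (Theorem 3).
- For $\text{STL-SGD}^{nc}$ with Option 2, including its proximal term and random stage lengths, we prove almost sure convergence to a local maximizer of $\zeta$ among the minimizers (Theorem 4).

| Work | Data | Period | Horizon | Description obtained |
|---|---|---|---|---|
| Li et al. (2022) | One client | – | Bounded slow time | Diffusion |
| Gu et al. (2023, 2024) | IID | $\propto\eta^{-1}$, $\propto\eta^{-2}$ | Bounded slow time | Diffusion |
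| Lim et al. (2025) | Non-IID | Fixed | Per-round expansion | Modified loss |
| **Theorem 2** | **Non-IID** | **Fixed** | **Infinite** | **Limit law** |
| **Theorem 3** | **Non-IID** | **Logarithmic** | **Infinite** | **Sharp threshold** |
| **Theorem 4** | **Non-IID** | $\propto\eta^{-1/2}$ | **Infinite** | **Almost sure limit** |

*Table 1: Results on the implicit bias of SGD and Local SGD.*

## 2 Related Works

**SGD near a Manifold of Minimizers.** Building on Katzenberger (1991), Li et al. (2022) follow SGD through the limit map of gradient flow. We borrow this device, and the log-determinant drift below already appears in their isotropic example. Gu et al. (2023, 2024) show that local steps on IID data strengthen a drift toward flat minimizers. Zhu et al. (2024) study the implicit bias of local steps in overparameterized linear models.

**Client Drift.** The second-order expansion of a round is known. It underlies the analyses of Nichol et al. (2018) and Dandi et al. (2022), and Lim et al. (2025) observe that it disperses the clients' gradients. Mangold et al. (2025) compute the resulting stationary bias for strongly convex objectives. Our Lemma 1 is a version of this expansion. What is new is the long-run outcome of its competition with the noise.

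**Simulated Annealing.** The critical depth is due to Hajek (1988). Holley et al. (1989) treat diffusions on compact manifolds, and our proof of Theorem 3 adapts their $L^2$ method. Gelfand and Mitter (1991) anneal a stochastic gradient method by injecting noise. In our setting no noise is injected, the loss is constant on the set being searched, and the cooling comes from communicating less often.

## 3 Preliminaries

### 3.1 Notations and Definitions

Let $\Gamma$ be the manifold of Assumption 3, with gradient $\nabla_\Gamma$ and Laplacian $\Delta_\Gamma$. For $y\in\Gamma$, let $P_y$ be the orthogonal projection onto the tangent space. Write $H(y)=\nabla^2f(y)$, and let $\det^+H$ be the product of its nonzero eigenvalues. Put $\zeta_{\max}=\max_\Gamma\zeta$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. A *test function* is a smooth function on $\mathbb R^d$ that is bounded together with each of its derivatives. Proofs are in the appendices.

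**Definition 1 (Depth).** Let

$$\omega:=\sup_{y\in\Gamma}\ \inf_{p}\ \Big(\zeta(y)-\min_t\zeta(p(t))\Big),$$

where $p$ ranges over paths in $\Gamma$ from $y$ to the set $\{\zeta=\zeta_{\max}\}$.

**Definition 2 (Gibbs measure).** For an integer $k\ge1$, define the probability density

$$\pi_k(y)\ \propto\ \frac{1}{\sqrt{\det^+H(y)}}\exp\Big(\frac{N(k-1)}{2\sigma^2}\,\zeta(y)\Big)$$

with respect to volume on $\Gamma$. It is reversible for the generator

$$\mathcal L_kg:=\frac{\sigma^2}{2N}\big(\Delta_\Gamma g+\langle\nabla_\Gamma\log\pi_k,\nabla_\Gamma g\rangle\big).$$

### 3.2 Assumptions

**Assumption 1.** Each $f_i$ is smooth, with bounded derivatives of every positive order.

**Assumption 2.** Samples are independent across clients and steps. The stochastic gradients are unbiased and uniformly bounded, with covariance at least $\sigma^2I$ for some $\sigma>0$. We call the noise *isotropic* if the covariance always equals $\sigma^2I$.

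**Assumption 3.** $\Gamma$ is a compact connected smooth submanifold of positive dimension, without boundary. It consists of minimizers of $f$, and $\ker H(y)$ is its tangent space at every $y\in\Gamma$.

**Remark 1.** The kernel condition is the geometric form of a local Polyak–Łojasiewicz inequality (Rebjock and Boumal 2023). Under it, the limit $\Phi(x)$ of the flow $\dot x=-\nabla f(x)$ is a smooth map from a neighborhood of $\Gamma$ onto $\Gamma$. It satisfies

$$D\Phi(x)\nabla f(x)=0\ \text{ near }\Gamma,\qquad D\Phi(y)=P_y\ \text{ on }\Gamma \tag{1}$$

(Falconer 1983; see also Li et al. 2022). After shrinking the neighborhood, we extend $\Phi$ smoothly to $\mathbb R^d$ with compact support.

### 3.3 Review: Local SGD in Stages

In stage $s$, all clients start from $x_s$ and take $t_s$ steps

$$x^i\leftarrow x^i-\eta_s\big(\nabla f(x^i,\xi^i)+(x^i-x_s)/\gamma\big).$$

They average after every $k_s$ steps, which form a *round*. The average after the last step is $x_{s+1}$. We set $\eta_s=\eta_1s^{-\alpha}$ and $T_s=T_1s^\alpha$, and study three schedules.

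- **Schedule F (fixed).** $\gamma=\infty$, $\frac23<\alpha\le1$, $k_s=k$, and $t_s=k_s\lceil T_s/k_s\rceil$.
- **Schedule L (logarithmic).** The same, but with $k_s=1+\lfloor\theta\log\sum_{l\le s}l^{-\alpha}\rfloor$ for some $\theta>0$.
- **Schedule S (STL-SGD).** $\gamma\in(0,\infty]$, $\alpha=1$, and $k_s=\max\{\lfloor k_1\sqrt s\rfloor,1\}$. The length $t_s$ is drawn independently and uniformly from $\{0,\dots,T_s-1\}$.

Schedule S is the Non-IID version of Option 2 in Algorithm 3 of Shen et al. (2021). A run may begin at any stage $n$. Write

$$\delta_s=\operatorname{dist}(x_s,\Gamma),\qquad \mathcal A=\{\delta_s\to0\}.$$

Since $f$ may have other critical points, our limit theorems concern the event $\mathcal A$. Its probability tends to one as $n\to\infty$ and $\delta_n\to0$ (Lemma 2).

For Schedules F and L, let $\tau_s=\sum_{l<s}\eta_l^2t_l$ be the slow time, which tends to infinity. Let $Y$ be the diffusion on $\Gamma$ with generator $\mathcal L_{k_s}$ during $[\tau_s,\tau_{s+1})$.

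**Theorem 1.** *Suppose Assumptions 1–3 hold with isotropic noise, and use Schedule F or L. For every test function $\phi$ there is a constant $C_\phi$ with the following property. If the run starts at a point $x_n$, with $n$ large and $\delta_n$ small, and $Y_{\tau_n}=\Phi(x_n)$, then*

$$\sup_{S\ge n}\big|\mathbb E\phi(x_S)-\mathbb E\phi(Y_{\tau_S})\big|\le C_\phi\Big(\delta_n+\sqrt{\eta_n}+\sum_{s\ge n}k_s^5\eta_s^{3/2}\Big).$$

The series converges because $\alpha>2/3$ and $k_s=O(\log s)$.

## 4 Minimizer Selection by the Communication Period

### 4.1 Fixed Period

**Theorem 2.** *Suppose Assumptions 1–3 hold with isotropic noise, and use Schedule F. From any start with $\mathbb P(\mathcal A)>0$, the law of $x_s$ given $\mathcal A$ converges weakly to $\pi_k$.*

**Remark 2.** The limit has the following features.

- **No Learning Rate.** In one round, the drift along $\Gamma$ due to heterogeneity is about $\frac14\eta^2k(k-1)\nabla_\Gamma\zeta$. The noise variance is $\eta^2k\sigma^2/N$. Their ratio does not involve $\eta$.
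- **Flatness against Heterogeneity.** At $k=1$ only the determinant remains, and flat minimizers are favored. Each further local step multiplies the weight of $y$ by $\exp(N\zeta(y)/(2\sigma^2))$.
- **Number of Clients.** Averaging over more clients reduces the noise but not this drift, so it strengthens the preference for heterogeneous minimizers.

### 4.2 Slowly Growing Period

**Theorem 3.** *Suppose Assumptions 1–3 hold with isotropic noise, and use Schedule L. Let*

$$\theta^*=\frac{2\sigma^2}{N\omega}\in(0,\infty].$$

1. *If $\theta<\theta^*$, then from any start with $\mathbb P(\mathcal A)>0$, we have $\zeta(x_s)\to\zeta_{\max}$ in probability given $\mathcal A$.*
2. *If $\theta>\theta^*$, there are $y_0\in\Gamma$ and $\epsilon_0>0$ such that the run started from $x_n=y_0$ satisfies*
$$\lim_{n\to\infty}\ \inf_{S\ge n}\mathbb P\big(\zeta(x_S)\le\zeta_{\max}-\epsilon_0\big)=1 .$$

**Remark 3.** After $T$ iterations, the critical period is asymptotic to $\theta^*\frac{1-\alpha}{1+\alpha}\log T$ if $\alpha<1$. For the learning rates of Option 2, where $\alpha=1$, it is asymptotic to $\theta^*\log\log T$.

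### 4.3 The Period of STL-SGD

The period of Schedule S grows like $T^{1/4}$, far faster than these rates. The next result does not need isotropic noise.

**Theorem 4.** *Suppose Assumptions 1–3 hold and all critical points of $\zeta|_\Gamma$ are nondegenerate. Use Schedule S, with any $\eta_1,k_1>0$ and any integer $T_1\geq1$.*

1. *Almost surely on $\mathcal A$, the sequence $x_s$ converges to a local maximizer of $\zeta|_\Gamma$.*
2. *For every local maximizer $y^*$ of $\zeta|_\Gamma$, the run started from $x_n=y^*$ converges to $y^*$ with probability tending to one as $n\to\infty$.*

**Remark 4.** A minimizer with small $\zeta_f^*$ therefore says little about the heterogeneity that STL-SGD eventually meets. Even if all clients share a minimizer on $\Gamma$, the algorithm converges to it with probability zero.

## 5 Examples

We report no experiments, but two examples can be worked out in closed form. In both, the objectives are cut off far from $\Gamma$ and the noise is isotropic.

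### 5.1 Regression with Client-Dependent Labels

Let $f_i(x)=\frac12\|F(x)-v_i\|^2$, where $F$ lists a model's predictions on shared inputs. Suppose the label vectors $v_i$ have mean $\bar v$ and covariance $v^2I$ across clients, with $v>0$. Let $\Gamma$ be a compact component of $F^{-1}(\bar v)$, of positive dimension, on which the Jacobian $J$ is surjective. Then $H=J^\top J$ and

$$\zeta=v^2\operatorname{tr}H\quad\text{on }\Gamma .$$

So a slowly growing period selects the *sharpest* minimizers, as measured by the trace of the Hessian. This is the opposite of the flattening effect known for IID data.

### 5.2 A Circle of Minimizers

In the plane, take $F(x)=a(x/\|x\|)(\|x\|-1)$ near the unit circle, with $a>0$ and $\bar v=0$. Then

$$\pi_k\propto a^{-1}\exp\big(N(k-1)v^2a^2/(2\sigma^2)\big).$$

The logarithm of this expression is convex in $a$. Hence the mode jumps from the flattest point to the sharpest when $k-1$ passes

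$$\frac{2\sigma^2\log(a_{\max}/a_{\min})}{Nv^2(a_{\max}^2-a_{\min}^2)}.$$

Suppose $a$ has exactly two local maxima $a_1>a_2$, and its higher local minimum is $a_3$. Then $\theta^*=2\sigma^2/\big(Nv^2(a_2^2-a_3^2)\big)$.

## 6 Conclusion

On Non-IID data, the communication schedule helps decide which minimizer is returned. The period acts as an inverse temperature, and increasing it moves the model toward minimizers on which the clients disagree more. These results are asymptotic, and the selection can be slow. We leave open the case $\theta=\theta^*$, non-compact manifolds, and the threshold when the noise is anisotropic, $\gamma<\infty$ or $\alpha\le2/3$.

## A Proofs for Results in Section 3

The constants $c,C>0$ may depend on the problem and the schedule, but not on the stage. All stages considered are sufficiently late. With $h_s=\eta_sk_s$, each of the three schedules satisfies

$$h_s\le C\sqrt{\eta_s},\qquad \eta_st_s\le C,\qquad \mathbb P(\eta_st_s\ge c)\ge c. \tag{2}$$

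Within a stage we drop the index $s$ from $\eta,k,h$. Let $\hat x_t$ be the average of the local models $x_t^i$. Let $e_t^i$ be the gradient noise and $\hat e_t$ its average. Put $b_t=\frac1N\sum_i(\nabla f_i(x_t^i)-\nabla f_i(\hat x_t))$. Then

$$\hat x_{t+1}=\hat x_t-\eta\big(\nabla f(\hat x_t)+(\hat x_t-x_s)/\gamma+b_t+\hat e_t\big). \tag{3}$$

Since the gradients are bounded, $\|x_t^i-x_s\|\le C\eta t\le C$. Every local step thus has length $O(\eta)$, and all models stay within $O(h)$ of the start of their round.

### A.1 Some Basic Lemmas

**Lemma 1.** *After $j<k$ steps of a round that starts at $x$, we have $\|b_t\|\le Ch$ and*

$$b_t=-\tfrac12 j\eta\nabla\zeta(x)+\beta_t+O(h^2).$$

*Given the history at the start of the round, $\beta_t$ has mean zero and $\|\beta_t\|_4\le C\eta\sqrt k$.*

*Proof.* Let $l$ run over the $j$ steps already taken. Freezing the gradients at $x$ gives

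$$x_t^i-\hat x_t=-j\eta(\nabla f_i(x)-\nabla f(x))-\eta\sum_l(e_l^i-\hat e_l)+O(h^2).$$

The proximal term contributes only to the remainder. By Taylor's theorem,

$$b_t=\frac1N\sum_i\nabla^2f_i(x)(x_t^i-\hat x_t)+O(h^2).$$

Substitute the first display into the second, and use $\nabla\zeta=\frac2N\sum_i\nabla^2f_i(\nabla f_i-\nabla f)$. The noise terms form $\beta_t$, a sum of at most $k$ martingale differences of size $O(\eta)$. ∎

**Lemma 2.** *There are $r>0$ and $\varrho\in(0,1)$ with the following property. Start at stage $n$ with $\delta_n\le r$, and let $\nu$ be the first stage with $\delta_s>r$. Put $Z_s=\max_{t\le t_s}\|\hat x_t-\Phi(x_s)\|$. Then*

$$\|Z_s\mathbf 1_{s<\nu}\|_8\le C(\varrho^{s-n}\delta_n+\sqrt{\eta_s}). \tag{4}$$

*With probability at least $1-C(\delta_n^8+\sum_{s\ge n}\eta_s^4)$, all averaged iterates stay within distance $r$ of $\Gamma$ and $\mathcal A$ occurs.*

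*Proof.* Take $r$ so small that Remark 1 applies within distance $2r$ of $\Gamma$. For $s<\nu$, set

$$y=\Phi(x_s),\qquad z_t=\hat x_t-y,\qquad W=h+\max_{t\le t_s}\Big\|\eta\sum_{l<t}\hat e_l\Big\|.$$

Then $W\le C$. The Burkholder and Doob inequalities give $\|W\|_8\le C\sqrt\eta$, conditionally on the past. Since $\|z_0\|\le C\delta_s$ and $\|\nabla f(\hat x_t)\|\le C\|z_t\|$, Gronwall's inequality in (3) yields

$$Z_s\le C(\delta_s+W). \tag{5}$$

Now write $\nabla f(\hat x_t)=H(y)z_t+O(Z_s^2)$. A second use of Gronwall's inequality gives $z_t=A_tz_0+O(W+Z_s^2)$, where $A_t$ acts on an eigenvector of $H(y)$ with eigenvalue $\lambda$ by the factor

$$1-\eta\lambda\sum_{l<t}(1-\eta\lambda-\eta/\gamma)^l .$$

On the normal space, this factor lies in $[0,1-c\eta t]$. Moreover, $\operatorname{dist}(y+z,\Gamma)=\|(I-P_y)z\|+O(\|z\|^2)$. Therefore

$$\delta_{s+1}\le(1-c\eta t_s+Cr)\delta_s+CW .$$

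The length $t_s$ is independent of the past. By (2), for small $r$ the factor in parentheses has $L^8$ norm at most some $\varrho<1$. Iterating, and using $\eta_{s+1}/\eta_s\to1$, we get

$$\|\delta_s\mathbf 1_{s<\nu}\|_8\le\varrho^{s-n}\delta_n+C\sqrt{\eta_s}.$$

Together with (5), this proves (4).

It follows that $\mathbb E\sum_{s<\nu}Z_s^8\le C(\delta_n^8+\sum_{s\ge n}\eta_s^4)$. If the sum on the left is at most $r^8$, then no averaged iterate leaves the $r$-neighborhood, and $Z_s\to0$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $\gamma=\infty$ and let the noise be isotropic. Suppose a round leads from $x$ to $x^+$, where $\delta=\operatorname{dist}(x,\Gamma)\le r$, and put $y=\Phi(x)$. For every smooth $g$ on $\Gamma$,*

$$\mathbb E\,g(\Phi(x^+))=g(y)+\eta^2k\,\mathcal L_kg(y)+O\big(\|g\|_{C^3}h^2(\delta+h)\big).$$

*Proof.* Assume $\|g\|_{C^3}=1$ and put $G=g\circ\Phi$. By (1), $\langle\nabla G,\nabla f\rangle=0$ near $\Gamma$, and $\nabla G(y)=\nabla_\Gamma g(y)$. Throughout the round, both $\hat x_t-y$ and $\nabla f(\hat x_t)+b_t$ are $O(\delta+h)$. A Taylor expansion of (3) shows that the conditional mean of $G(\hat x_{t+1})-G(\hat x_t)$ is

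$$-\eta\langle\nabla_\Gamma g(y),b_t\rangle+\frac{\eta^2\sigma^2}{2N}\operatorname{tr}\nabla^2G(y)+O\big(\eta h(\delta+h)\big).$$

Sum over the round and apply Lemma 1. Up to the stated error, the result is

$$\eta^2k\Big(\frac{k-1}{4}\langle\nabla_\Gamma\zeta,\nabla_\Gamma g\rangle+\frac{\sigma^2}{2N}\operatorname{tr}\nabla^2G\Big)(y). \tag{6}$$

Since $\nabla G(y)$ is tangent to $\Gamma$, we have $\operatorname{tr}(P_y\nabla^2G)=\Delta_\Gamma g$. For the normal part, differentiate $\langle\nabla G,\nabla f\rangle=0$ twice at $y$:

$$\nabla^2G\,H+H\,\nabla^2G+\nabla^3f[\nabla_\Gamma g]=0 .$$

Multiply by the pseudoinverse of $H$ and take traces. As $H$ has constant rank on $\Gamma$, this gives

$$\operatorname{tr}\big((I-P_y)\nabla^2G\big)=-\tfrac12\langle\nabla_\Gamma\log{\det}^+H,\nabla_\Gamma g\rangle .$$

Hence (6) equals $\eta^2k\mathcal L_kg(y)$. ∎

**Lemma 4.** *Use Schedule F or L, and let $u(\tau,y)=\mathbb E[\phi(Y_{\tau_S})\mid Y_\tau=y]$. For $s<S$, $\tau\in[\tau_s,\tau_{s+1}]$ and $l\le4$,*

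$$\|\nabla_\Gamma^lu(\tau,\cdot)\|_\infty\le C_\phi k_s^l,$$

*where $C_\phi$ does not depend on $S$.*

*Proof.* Dilate distances by $k$ and time by $k^2$. In local charts of unit size, the rescaled generator $k^{-2}\mathcal L_k$ is uniformly elliptic. Its coefficients and their derivatives are bounded uniformly in $k$.

The parabolic Schauder estimates (Krylov 1996) and the maximum principle therefore give two bounds on its semigroup, uniform in $k$. For rescaled times at most one, it is bounded on the rescaled space $C^{4,1/2}$. For rescaled times at least one, it is bounded from $L^\infty$ to that space.

At late stages, the period changes by one at a time, and the changes are more than one unit of slow time apart. Looking forward from $\tau$, we therefore cross at most two constant-period intervals of rescaled length below one before reaching either $\tau_S$ or a constant-period interval of rescaled length at least one. In the first case, use the smoothness of $\phi$. In the second, use $\|u\|_\infty\le\|\phi\|_\infty$ and the second bound. The first bound then carries the estimate back to $\tau$, because the rescaled norms for $k$ and $k+1$ are uniformly equivalent. ∎

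### A.2 Proof of Theorem 1

We telescope along the backward equation, following Talay and Tubaro (1990). Consider a round of stage $s$ that covers the slow-time interval $[\tau,\tau+\eta^2k]$, and put $g=u(\tau+\eta^2k,\cdot)$. Since $\|\mathcal L_k^2g\|_\infty\le Ck^2\|g\|_{C^4}$,

$$u(\tau,\cdot)=g+\eta^2k\mathcal L_kg+O(h^4\|g\|_{C^4}).$$

Stop the run at the first round that starts farther than $r$ from $\Gamma$. By Lemmas 3 and 4, each earlier round changes $u(\tau,\Phi(\hat x))$ in conditional mean by at most $C_\phi k^4h^2(\delta+h)$, where $\delta\le Z_s$. A stage has $O(1/h)$ rounds. By (2) and (4), the total expected change is at most

$$C_\phi\sum_{s\ge n}k_s^5\eta_s\big(\varrho^{s-n}\delta_n+\sqrt{\eta_s}\big)\le C_\phi\Big(\delta_n+\sum_{s\ge n}k_s^5\eta_s^{3/2}\Big).$$

The initial value is $\mathbb E\phi(Y_{\tau_S})$. If the run is not stopped, the final value is $\phi(\Phi(x_S))$. By Lemma 2, stopping costs at most $C_\phi(\delta_n^8+\sum_{s\ge n}\eta_s^4)$, and replacing $\Phi(x_S)$ by $x_S$ costs at most $C_\phi(\delta_n+\sqrt{\eta_n})$. ∎

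## B Proofs of Results for Fixed and Slowly Growing Periods

**Lemma 5.** *In the setting of Theorem 1, suppose that $\mathbb E\phi(Y_\tau)\to\bar\phi$ from every starting time and point. Then $\mathbb E[\phi(x_S)\mathbf 1_{\mathcal A}]\to\bar\phi\,\mathbb P(\mathcal A)$ from every start.*

*Proof.* Choose $r_n\to0$ so slowly that the events $\mathcal A_n=\{\delta_n\le r_n\}$ satisfy $\mathbb P(\mathcal A\setminus\mathcal A_n)\to0$. Lemma 2 gives $\mathbb P(\mathcal A_n\setminus\mathcal A)\to0$. On $\mathcal A_n$, condition on $x_n$ and apply Theorem 1. Let $S\to\infty$ by dominated convergence, and then let $n\to\infty$. ∎

### B.1 Proof of Theorem 2

Under Schedule F, $Y$ is a time-homogeneous elliptic diffusion on a compact connected manifold. From every start it converges in law to its invariant measure $\pi_k$. Lemma 5 transfers this to $x_s$. ∎

### B.2 An Estimate for the Annealed Diffusion

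Use Schedule L. Let *block $j$* be the slow-time interval during which $k_s=j+1$. For large $j$, its length satisfies $\ell_j\asymp e^{j/\theta}$.

Let $\Omega$ be either $\Gamma$ or a domain in $\Gamma$ with smooth boundary. With $\kappa=N/(2\sigma^2)$, define

$$U=\kappa\big(\max_{\overline\Omega}\zeta-\zeta\big),\qquad dm_j=\frac{e^{-jU}\,d\mathrm{vol}}{\sqrt{\det^+H}},\qquad \mathcal E_j(q)=\frac{\sigma^2}{2N}\int\|\nabla_\Gamma q\|^2dm_j .$$

Start $Y$ during a late block $j_0$ from a bounded density, and kill it when it leaves $\Omega$. During block $j$, let $q$ be the density of the surviving mass with respect to $m_j$, extended by zero. Let $Q_j$ be the value of $\int q^2dm_j$ at the beginning of block $j$, or at the starting time if $j=j_0$.

Within a block, $q$ evolves by a self-adjoint semigroup with Dirichlet form $\mathcal E_j$. Thus $\frac{d}{d\tau}\int q^2dm_j=-2\mathcal E_j(q)$, and $\mathcal E_j(q)$ is nonincreasing. It follows that

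$$\int q^2dm_j\le Q_j,\qquad \int_{\text{block }j}\mathcal E_j(q)\,d\tau\le Q_j, \tag{7}$$

and that $\mathcal E_j(q)\le Q_j/\ell_j$ at the end of each block $j>j_0$.

**Lemma 6.** *Let $a>0$ and $0\le B<1/\theta$. Suppose every $y\in\overline\Omega$ with $U(y)\ge a$ is joined to a zero of $U$ by a path on which $U\le U(y)+B$. Then $Q_j\le Ce^{a(j-j_0)}Q_{j_0}$, with $C$ independent of $j_0$.*

*Proof.* Fix $\epsilon>0$ with $2\epsilon<\min\{a,1/\theta-B\}$. For such a point $y$, cover its path by a finite chain of overlapping small geodesic balls $O_0,\dots,O_p$, on each of which $U$ varies by at most $\epsilon$. Here $O_0$ contains $y$ and $O_p$ contains the zero. Applying the Poincaré inequality on successive balls gives

$$\int_{O_0}q^2\,d\mathrm{vol}\le C\int_{\bigcup_l O_l}\|\nabla_\Gamma q\|^2d\mathrm{vol}+C\int_{O_p}q^2\,d\mathrm{vol}.$$

Multiply by $e^{-j(U(y)-\epsilon)}$. On the chain we have $U\le U(y)+B+\epsilon$, and on $O_p$ we have $U\le\epsilon$. Finitely many of the balls $O_0$ cover $\overline\Omega\cap\{U\ge a\}$, so

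$$\int_{\{U\ge a\}}q^2dm_j\le Ce^{j(B+2\epsilon)}\mathcal E_j(q)+Ce^{-j(a-2\epsilon)}\int q^2dm_j .$$

When block $j$ ends, the density with respect to $m_{j+1}$ is $qe^U$. For $j>j_0$ this gives

$$Q_{j+1}=\int q^2e^Udm_j\le\Big(e^a+Ce^{-j(1/\theta-B-2\epsilon)}+Ce^{-j(a-2\epsilon)}\Big)Q_j .$$

The last two terms in the parentheses are summable in $j$. Since also $Q_{j_0+1}\le CQ_{j_0}$, the claim follows. ∎

### B.3 Proof of Theorem 3

**Part 1.** Here $\kappa\omega<1/\theta$. Take $\Omega=\Gamma$ and $B\in(\kappa\omega,1/\theta)$. Lemma 6 then applies for every $a>0$, since $Y$ has a bounded density at any time after its start. During block $j$, the Cauchy–Schwarz inequality and (7) give

$$\mathbb P\big(U(Y_\tau)\ge3a\big)\le\big(Q_j\,m_j\{U\ge3a\}\big)^{1/2}=O(e^{-aj}).$$

So $\zeta(Y_\tau)\to\zeta_{\max}$ in probability. Apply Lemma 5 with $\phi=(\zeta_{\max}-\zeta)^2$.

**Part 2.** Now $\kappa\omega>1/\theta$. Put $V=-\kappa\zeta$. By Definition 1 and Sard's theorem, there are a point $y\in\Gamma$ and a regular value $w>V(y)+1/\theta$ of $V|_\Gamma$ such that the component $\Omega$ of $\{V<w\}$ containing $y$ has no global maximizer of $\zeta|_\Gamma$ in its closure. Let $y_0$ maximize $\zeta$ on $\overline\Omega$. Then $U(y_0)=0$, and on $\partial\Omega$ the function $U$ equals a constant $R>1/\theta$.

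Choose $\epsilon\in(0,1/\theta)$ so that $[R-4\epsilon,R]$ contains no critical value of $U$ and

$$a:=R-1/\theta-3\epsilon>0 .$$

The descent flow of $U$ retracts $\overline\Omega$ onto $\overline\Omega\cap\{U\le R-4\epsilon\}$, so this set is path connected. Each $z\in\overline\Omega$ with $U(z)\ge a$ is therefore joined to $y_0$ by a path on which

$$U\le\max\{U(z),R-4\epsilon\}\le U(z)+1/\theta-\epsilon .$$

Thus Lemma 6 applies with $B=1/\theta-\epsilon$.

Let $\tau_n$ lie in block $j_0$. First start $Y$ uniformly on the geodesic ball of radius $j_0^{-2}$ about $y_0$. Then $Q_{j_0}\le Cj_0^{2d}\le e^{aj_0}$ for large $n$, and hence $Q_j\le Ce^{aj}$.

Take a smooth $\phi:\Gamma\to[0,1]$, compactly supported in $\Omega$, with $\phi=1$ on $\Omega\cap\{U\le R-\epsilon\}$. Then $\mathcal E_j(\phi)\le Ce^{-j(R-\epsilon)}$. Moreover,

$$\Big|\frac d{d\tau}\int\phi q\,dm_j\Big|\le\big(\mathcal E_j(\phi)\mathcal E_j(q)\big)^{1/2}.$$

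By (7), the total variation of $\int\phi q\,dm_j$ during block $j$ is at most

$$\big(\ell_j\mathcal E_j(\phi)Q_j\big)^{1/2}\le Ce^{j(1/\theta-R+\epsilon+a)/2}=Ce^{-\epsilon j}.$$

This integral starts at one and is continuous across blocks. Removing the killing only increases it, so $\mathbb E\phi(Y_\tau)\ge1-Ce^{-\epsilon j_0}$ for all $\tau\ge\tau_n$. By Lemma 4 with $l=1$, starting exactly at $y_0$ changes $\mathbb E\phi(Y_{\tau_S})$ by $O(1/j_0)$, uniformly in $S$.

Finally, set $\epsilon_0=(\zeta_{\max}-\zeta(y_0))/2$. Extend $\phi$ to a test function with values in $[0,1]$ and support in $\{\zeta\le\zeta_{\max}-\epsilon_0\}$. Theorem 1 with $\delta_n=0$ completes the proof. ∎

## C Proofs of Results for STL-SGD

Use Schedule S, and start at a late stage $n$ with $\delta_n\le r$. Put $y_s=\Phi(x_s)$, and let $\mathbb E_s$ denote expectation given the history before stage $s$.

### C.1 One Stage

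**Lemma 7.** *For $s<\nu$, we have $y_{s+1}=y_s+M_s+r_s$, where $\|r_s\|\le C(Z_s^2+1/s)$ and $M_s$ is tangent to $\Gamma$ at $y_s$. There are deterministic numbers $a_s\asymp s^{-1/2}$ such that, for every unit tangent vector $v$ at $y_s$,*

$$\mathbb E_sM_s=a_s\nabla_\Gamma\zeta(y_s),\qquad \mathbb E_s\|M_s\|^4\le C/s^2,\qquad \mathbb E_s\langle v,M_s\rangle^2\ge c/s .$$

*Proof.* Write $P=P_{y_s}$. By (1), $y_{s+1}-y_s=P(x_{s+1}-x_s)+O(Z_s^2)$. Since $PH(y_s)=0$, we also have $P\nabla f(\hat x_t)=O(Z_s^2)$. Project (3), unroll it and insert Lemma 1. This gives the decomposition with

$$M_s=\eta\sum_{t<t_s}\Big(1-\frac\eta\gamma\Big)^{t_s-1-t}P\Big[\frac{\eta\,(t\bmod k)}2\nabla\zeta(y_s)-\beta_t-\hat e_t\Big]$$

and $r_s=O(Z_s^2+hZ_s+h^2)$. The geometric weights lie in $[c,1]$.

Consider the three terms in the bracket. The first contributes a nonnegative multiple of $\nabla_\Gamma\zeta(y_s)$. Its coefficient depends only on $t_s$, is at most $Ch$, and has mean $a_s\asymp h\asymp s^{-1/2}$.

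The other two terms have mean zero given $t_s$. The contribution of the $\beta_t$ has $L^4$ norm $O(\eta\sqrt k)=O(s^{-3/4})$. The contribution of the $\hat e_t$ has $L^4$ norm $O(s^{-1/2})$, and by Assumption 2 its second moment in direction $v$ is at least $c\eta^2\mathbb E t_s\ge c/s$. The three claims follow. ∎

### C.2 Proof of Theorem 4

On $\mathcal A$, there is a stage after which $\delta_s\le r$ always holds. By a countable union and the Markov property, it suffices to prove Part 1 on the event $\{\nu=\infty\}$.

**Convergence to a critical point.** Group the stages $s\ge n$ into windows $m^2\le s<(m+1)^2$. On each complete window, $\sum a_s\asymp1$. Let $X_m$ be the largest norm of a partial sum, within window $m$, of

$$\big(M_s-\mathbb E_sM_s+r_s\big)\mathbf 1_{s<\nu}.$$

The martingale part contributes $O(m^{-1/2})$ to $\|X_m\|_4$. By (4), $\|r_s\mathbf 1_{s<\nu}\|_4\le C(\varrho^{2(s-n)}\delta_n^2+1/s)$. Therefore

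$$\mathbb E\sum_mX_m^4\le C(n^{-1/2}+\delta_n^8), \tag{8}$$

and $X_m\to0$ almost surely.

We use the following result of Benaïm (1999, Propositions 4.1 and 6.4 and Theorem 5.7). Consider a perturbed Euler scheme for a gradient flow on a compact manifold with finitely many critical points. Suppose its steps tend to zero and have infinite sum, and its accumulated perturbations over flow-time intervals of bounded length tend to zero. Then the scheme converges to a critical point.

These hypotheses hold almost surely on $\{\nu=\infty\}$. So $y_s$ converges there to a critical point of $\zeta|_\Gamma$. Since $Z_s\to0$, the sequence $x_s$ has the same limit.

**The limit is a local maximizer.** Let $y^*$ be a critical point that is not a local maximizer. As in Pemantle (1990), we track the distance to its stable manifold.

Choose smooth local coordinates $(p,q)$ in which the local stable manifold of the ascent flow is $\{q=0\}$. Choose them so that $q$ agrees to first order with the orthogonal projection onto the positive eigenspace of the Hessian of $\zeta|_\Gamma$. Along the flow, $\dot q=A(p,q)q$ with $A(0,0)$ positive definite. On a small neighborhood $\mathcal N$ of $y^*$, the function $\psi=\|q\|^2$ therefore satisfies

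$$\langle\nabla_\Gamma\psi,\nabla_\Gamma\zeta\rangle\ge c\psi,\qquad \|\nabla_\Gamma\psi\|^2\le C\psi .$$

Extend $\psi$ to a test function that equals $\psi\circ\Phi$ near $y^*$. Its Hessian at $y^*$ is positive semidefinite and nonzero on the tangent space. After shrinking $\mathcal N$, Lemma 7 gives $\mathbb E_s\nabla^2\psi(y_s)[M_s,M_s]\ge c/s$ whenever $y_s\in\mathcal N$ and $s<\nu$. For such $s$, Taylor's theorem and Young's inequality give

$$\begin{aligned}
\mathbb E_s\psi(y_{s+1})-\psi(y_s)&\ge ca_s\psi(y_s)+\frac cs-C\sqrt{\psi(y_s)}\,\mathbb E_s\|r_s\|-C\,\mathbb E_s\big(\|M_s\|\|r_s\|+\|r_s\|^2+\|M_s\|^3\big)\\
&\ge\frac cs-C\big(s^{-3/2}+\sqrt s\,\mathbb E_s\|r_s\|^2\big).
\end{aligned}$$

By (4), the subtracted terms have a finite expected sum over $s<\nu$.

Fix $n'\ge n$, and let $\nu'$ be the first $s\ge n'$ with $y_s\notin\mathcal N$ or $s\ge\nu$. Since $\psi$ is bounded, summing the last inequality gives

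$$\mathbb E\sum_{n'\le s<\nu'}\frac1s<\infty .$$

So $\nu'$ is finite almost surely, for every $n'$. Hence, with probability one, $y_s$ does not converge to $y^*$ on $\{\nu=\infty\}$. There are finitely many critical points, which proves Part 1.

**Every local maximizer attracts.** Start from a local maximizer $x_n=y^*$, and fix a small $\epsilon>0$. By Lemma 2 and (8), with probability tending to one, $\nu=\infty$ and $\sup_mX_m\le\epsilon$.

Near $y^*$, the ascent flow contracts the distance to $y^*$ by a fixed factor over each complete window. By Gronwall's inequality, $y_s$ deviates from the flow by $O(\epsilon+n^{-1/2})$ within a window. Induction over the windows shows that $y_s$ stays within $O(\epsilon+n^{-1/2})$ of $y^*$ forever. For small $\epsilon$ and large $n$, this neighborhood contains no other critical point, so the limit is $y^*$. ∎
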